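# On a Plank Theorem for Matrices and Algorithms for Dispersing the Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Hermitian matrices $H_0,Q_1,\dots,Q_m$ of order $n$, which need not commute, we ask how far apart the eigenvalues of $H_0+\sum_a b_aQ_a$ can be placed with $\|b\|\le1$. Assume that on every two-dimensional subspace some admissible combination of the $Q_a$ has two eigenvalues at least $\gamma$ apart. We prove that one vector $b$ makes all gaps at least $\gamma/(18n^2)$ if the norm is Euclidean, and at least $c\gamma/(n^2\log n)$ for an arbitrary norm. These bounds do not depend on $m$, on $H_0$ or on the size of the $Q_a$. They follow from a plank theorem for matrices. In the Euclidean case a deterministic algorithm, using exact eigenvalue decompositions, attains the same order. For diagonal perturbations of norm at most 1 we find the optimal exponent: the gap $1/(3n^2)$ can always be reached, while some complex Hermitian matrices admit no gap larger than $C\log^4n/n^2$. We apply the algorithm to an orthogonal mixture of independent groups of sources with different cumulants.

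## 1 Introduction

Many methods of blind source separation form a linear combination of covariance or cumulant matrices and compute its eigenvectors. Only estimates of these matrices are available, so the eigenvalues must be well separated, as Cardoso [5] pointed out. Georgiev and Cichocki [8] proposed to *disperse* the eigenvalues by a nonsmooth ascent of the smallest gap. They obtained no lower bound for the resulting gap, and their model assumes independent sources, whose exact cumulant matrices commute.

We consider the problem in general. Let $n\ge2$, let $H_0,Q_1,\dots,Q_m$ be Hermitian $n\times n$ matrices over $\mathbb F=\mathbb R$ or $\mathbb C$, and put

$$Q(b)=\sum_{a=1}^m b_aQ_a,\qquad H(b)=H_0+Q(b),\qquad b\in\mathbb R^m .$$

Let $\varphi(H)=\min_k(\lambda_k-\lambda_{k+1})$, where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $H$. For a norm $\|\cdot\|$ on $\mathbb R^m$ with dual $\|\cdot\|_*$, the dispersing problem is

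$$\text{(DP)}:\qquad\text{maximize }\varphi(H(b))\quad\text{subject to }\|b\|\le1 .$$

The ascent directions of [8] are the vectors

$$R(u,v)=\big(v^*Q_av-u^*Q_au\big)_{a=1}^m ,$$

where $u,v$ are unit vectors. Define the *splitting constant*

$$\gamma=\min_{\Pi}\ \max_{u,v\in\Pi}\|R(u,v)\|_*, \tag{1}$$

where $\Pi$ runs over the two-dimensional subspaces of $\mathbb F^n$. The inner maximum is the largest gap of the compression of $Q(e)$ to $\Pi$ with $\|e\|\le1$. Thus $\gamma$ measures how well *one* double eigenvalue can be split to first order.

Our main result (Theorem 4) says that *all* eigenvalues can then be split at once. The loss is a factor $18n^2$ for the Euclidean norm, and $O(n^2\log n)$ for any norm. The theorem also has a form without any hypothesis on $\gamma$, in which the order $n^2$ is best possible. Theorem 5 treats a random choice of $b$, and Theorem 6 gives a deterministic algorithm for the Euclidean norm. Theorems 7 and 9 show that the optimal exponent is exactly 2 for diagonal perturbations of complex Hermitian matrices. Section 6 returns to source separation.

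If all matrices commute, the vectors $b$ with a small gap lie in $\binom n2$ planks. The theorems of Bang [3] and Ball [2] then give a point outside them. Without commutativity the eigenvectors move with $b$ and there are no planks. We maximize a determinant instead. The idea of proving plank theorems by maximizing a polynomial comes from Ortega-Moreno [13], Zhao [15], and Glazyrin, Karasev and Polyanskii [9]. Here the additional task is to pass from the zeros of the determinant to the eigenvectors.

For random diagonal perturbations the classical tool is Minami's estimate [12]. Dietlein and Elgart [7] combined first-order splitting with the discriminant for continuum Schrödinger operators, and obtained spacing bounds which are not polynomial. He and Kressner [10] analyzed random combinations of nearly commuting matrices. Deterministic separation is asked for in [1, Section 3]. It has been obtained for tridiagonal matrices with diagonal perturbations by Zhu and Nie [16], and for general matrices with unrestricted perturbations by Colbrook [6]. Our algorithms do not compete with theirs in running time. We know of no earlier bound of the above kind for a prescribed noncommuting family.

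We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_{tr}$ for the operator, Frobenius and trace norms. The letters $c,C$ denote positive absolute constants, which may change from line to line.

The following lemma is the link between zeros and eigenvectors. Its proof is a finite-dimensional form of the Livšic–Potapov triangular factorization [14]. No sign is imposed on $\mathcal E$.

**Lemma 1** *Let $\mathcal H,\mathcal E$ be Hermitian matrices of order $N$, let $\eta>0$ and $M=\mathcal H+i\eta I$. The polynomial $\det(M+t\mathcal E)$ has $\operatorname{rank}\mathcal E$ zeros $z_j$, counted with multiplicity, and none is real. Put $S=\sum_j|\operatorname{Im}z_j|/|z_j|^2$. Then*

$$\eta\,\|M^{-*}\mathcal EM^{-1}\|_{tr}\le S, \tag{2}$$

*and consequently*

$$|x^*\mathcal Ex|\le S\big(\eta|x|^2+\eta^{-1}|\mathcal Hx|^2\big)\qquad\forall x\in\mathbb C^N. \tag{3}$$

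**Proof.** Let $V_1\subset\dots\subset V_N$ be invariant subspaces of $M^{-1}\mathcal E$ with $\dim V_j=j$, and let $V_0=\{0\}$. Choose a nonzero $p_j\in V_j$ with $p_j^*MV_{j-1}=0$. Since $\operatorname{Im}p_j^*Mp_j=\eta|p_j|^2>0$, we have $p_j\notin V_{j-1}$. So $P=(p_1,\dots,p_N)$ is invertible, and $U=P^*MP$ is upper triangular with $\operatorname{Im}U_{jj}>0$.

For $k<j$ we have $p_j^*\mathcal Ep_k=p_j^*M(M^{-1}\mathcal Ep_k)=0$. Being Hermitian, $P^*\mathcal EP$ is therefore diagonal, with real entries $\epsilon_j$. The zeros of the determinant are the numbers $-U_{jj}/\epsilon_j$ with $\epsilon_j\ne0$.

Let $f_j$ be the columns of $P^{-*}$, so that $\mathcal E=\sum_j\epsilon_jf_jf_j^*$. From $M^{-1}-M^{-*}=-2i\eta M^{-1}M^{-*}$ and the triangularity of $U$ we obtain

$$\eta|M^{-*}f_j|^2=-\operatorname{Im}f_j^*M^{-1}f_j=-\operatorname{Im}(U^{-1})_{jj}=|\operatorname{Im}(1/U_{jj})| .$$

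Hence the left side of (2) is at most $\sum_j|\operatorname{Im}(\epsilon_j/U_{jj})|=S$. For (3), apply (2) to the vector $Mx$, whose squared length is $|\mathcal Hx|^2+\eta^2|x|^2$. ■

## 2 A plank theorem for Hermitian matrices

Let $\mathcal H(b)=\mathcal H_0+\mathcal Q(b)$ be an affine family of Hermitian matrices of order $N$, with $\mathcal Q$ linear. Fix $\eta>0$, put $K=9N$ and define

$$\Delta(b)=|\det(\mathcal H(b)+i\eta I)|^2,\qquad F(b)=\frac{\Delta(b)}{w(b)^K}. \tag{4}$$

Here $w(b)=1+|b|^2$ if the norm is Euclidean, and $w(b)=(1+\|b\|)^2$ otherwise. Denote by $S(b,e)$ the number $S$ of Lemma 1 for $\mathcal H=\mathcal H(b)$ and $\mathcal E=\mathcal Q(e)$.

Let $\sigma=\max_{\|e\|=1}\|\mathcal Q(e)\|_{op}$. Since $\|(\mathcal H_0+i\eta I)^{-1}\|_{op}\le1/\eta$, we have

$$\Delta(b)\le\Delta(0)\,(1+\sigma\|b\|/\eta)^{2N}. \tag{5}$$

So $F$ tends to zero at infinity and attains its maximum.

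**Lemma 2** *(a) If $F\le4F(b)$ on the line $\mathbb Rb$, then $\|b\|\le1$.*

*(b) Let $\|e\|=1$, let $F\le\beta F(b)$ on the line $b+\mathbb Re$, and let $0<y\le1$. Then*

$$1+2yS(b,e)\le\begin{cases}\beta(1+y)^{2K}&\text{for the Euclidean norm},\\ \beta\exp\big(2Ky\log(6/y)\big)&\text{otherwise}.\end{cases}$$

**Proof.** (a) The function $s\mapsto\Delta(sb)$ is a polynomial of degree at most $2N$. By the extremal property of the Chebyshev polynomials [4], there is an $s\in[-\frac12,\frac12]$ with $\Delta(b)\le4^{2N}\Delta(sb)$. If $\|b\|>1$, then $w(sb)\le\frac58w(b)$. Therefore

$$F(sb)\ge16^{-N}(8/5)^{9N}F(b)>4F(b),$$

a contradiction.

(b) Let $\tau$ be a Cauchy random variable with density $y/(\pi(t^2+y^2))$. For non-real $z$ the Poisson formula gives

$$E\log|\tau-z|^2=\log\big(|z|^2+2y|\operatorname{Im}z|+y^2\big). \tag{6}$$

Since $\Delta(b+te)=\Delta(b)\prod_j|1-t/z_j|^2$, it follows that

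$$E\log\frac{\Delta(b+\tau e)}{\Delta(b)}\ge\sum_j\log\Big(1+\frac{2y|\operatorname{Im}z_j|}{|z_j|^2}\Big)\ge\log\big(1+2yS(b,e)\big).$$

By assumption the left side is at most $\log\beta+K\,E\log\big(w(b+\tau e)/w(b)\big)$. It remains to bound the last expectation.

For the Euclidean norm, $w(b+te)=|t-\zeta|^2$ with $|\operatorname{Im}\zeta|\ge1$. By (6) the expectation is at most $2\log(1+y)$.

For another norm, $w(b+te)/w(b)\le(1+|t|)^2$, and

$$E\log(1+|\tau|)\le\frac{2y}\pi\left(\int_0^1\frac{t\,dt}{t^2+y^2}+\int_1^\infty\frac{\log(1+t)}{t^2}\,dt\right)\le\frac{2y}\pi\Big(\log\frac1y+\frac52\log2\Big)\le y\log\frac6y .\qquad■$$

Put $\kappa(N)=9N$ for the Euclidean norm, and $\kappa(N)=63N\log(9N)$ for any other norm.

**Theorem 3** *For every $\eta>0$ there is a vector $b$ with $\|b\|\le1$ such that*

$$|x^*\mathcal Q(e)x|\le\kappa(N)\big(\eta|x|^2+\eta^{-1}|\mathcal H(b)x|^2\big) \tag{7}$$

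*for all $x\in\mathbb C^N$ and all $e$ with $\|e\|\le1$.*

**Proof.** Let $b$ maximize $F$. By Lemma 2(a), $\|b\|\le1$. Let $\|e\|=1$ and apply Lemma 2(b) with $\beta=1$.

In the Euclidean case, $y\to0$ gives $S(b,e)\le K$.

Otherwise take $y=1/(4K\log K)$. Since $K\ge9$, we have $6/y\le K^3$. So $1+2yS(b,e)\le\exp(3/2)$, whence $S(b,e)\le7K\log K$.

In both cases (7) follows from (3). ■

**Remark 1** Let $\mathcal H(b)$ be diagonal, with entries $h_j+\ell_j^Tb$ and $\|\ell_j\|_*=1$. With $\eta=1/(2\kappa(N))$, inequality (7) gives $|h_j+\ell_j^Tb|\ge\eta$ for all $j$. This is the plank theorem for equal widths, up to a constant for the Euclidean ball [3] and up to a logarithm for other balls [2]. We do not know whether the logarithm can be removed from Theorem 3.

## 3 Dispersing the eigenvalues

Call two unit vectors $u,v$ *$\eta$-resonant* for $H$ if

$$|(H-\lambda I)u|+|(H-\lambda I)v|\le\eta\quad\text{for some }\lambda\in\mathbb R .$$

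If $\lambda_k-\lambda_{k+1}\le\eta$, then any two unit vectors in the span of the corresponding eigenvectors are $\eta$-resonant. To see this, take for $\lambda$ the midpoint of the two eigenvalues.

We apply Section 2 to the commutators

$$\mathcal H(b)X=H(b)X-XH(b),\qquad\mathcal Q(e)X=Q(e)X-XQ(e). \tag{8}$$

They are Hermitian operators on $\mathbb C^{n\times n}$ with the Frobenius inner product, so $N=n^2$. If $u,v$ are $\eta$-resonant for $H(b)$, then $X=vu^*$ satisfies

$$\|X\|_F=1,\qquad\|\mathcal H(b)X\|_F\le\eta,\qquad\langle X,\mathcal Q(e)X\rangle=e^TR(u,v). \tag{9}$$

We also use a standard fact of perturbation theory [11, Chapter II].

(P) Let $P_1,\dots,P_J$ be mutually orthogonal projections with sum $I$. As $T\to\infty$, the eigenvalues of $T\sum_jjP_j+B$ equal $jT$ plus the eigenvalues of the compression of $B$ to the range of $P_j$, up to $O(1/T)$. The error is uniform over bounded sets of Hermitian $B$.

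**Theorem 4** *(a) For every $\eta>0$ there is a vector $b$ with $\|b\|\le1$ such that*

$$\|R(u,v)\|_*\le2\kappa(n^2)\,\eta$$

*for all $u,v$ which are $\eta$-resonant for $H(b)$.*

*(b) With $\gamma$ given by (1),*

$$\frac{\gamma}{2\kappa(n^2)}\ \le\ \inf_{H_0}\ \max_{\|b\|\le1}\varphi(H(b))\ \le\ \gamma .$$

*For the Euclidean norm the lower bound is $\gamma/(18n^2)$.*

*(c) For even $n$, the factor $2\kappa(n^2)$ in (a) cannot be replaced by a number smaller than $n^2/8$, even if $m=1$.*

**Proof.** (a) Insert (9) into (7) and maximize over $e$.

(b) Let $0<\eta<\gamma/(2\kappa(n^2))$ and take $b$ from (a). Suppose that $\varphi(H(b))\le\eta$. Then there is a plane in which all pairs of unit vectors are $\eta$-resonant. By (1), one such pair has $\|R(u,v)\|_*\ge\gamma$, contrary to (a). This proves the lower bound.

For the upper bound, let $P$ project onto a plane attaining the minimum in (1). Take $H_0=T(I-P)$, let $T\to\infty$ and use (P).

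(c) Let $n=2q$ and $Q_1=0_q\oplus I_q$. Let $H_0$ be diagonal, with entries $2j/q$ in the first block and $1-2l/q^2$ in the second, where $0\le j,l<q$. The differences between the blocks are $2(jq+l)/q^2-1$. Every $b\in[-1,1]$ is within $2/q^2$ of one of them. So for $\eta=8/n^2$ there is always an $\eta$-resonant pair of coordinate vectors with $|R(u,v)|=1$. ■

Lemma 1 also quantifies the random choice of $b$. This bound, unlike Theorem 4, depends on the number of parameters.

**Theorem 5** *Let $b_1,\dots,b_m$ be independent random variables with densities at most $\rho$, and let $\eta,g>0$. The probability that some $\eta$-resonant pair for $H(b)$ satisfies $\sum_a|R(u,v)_a|\ge g$ is at most*

$$\frac{4\pi\rho\,n\,\eta}{g}\sum_{a=1}^m\operatorname{rank}Q_a .$$

*In particular, this bounds the probability of $\varphi(H(b))\le\eta$, if $g>0$ is the splitting constant for the norm $\|b\|=\max_a|b_a|$.*

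**Proof.** Let $e_a$ be the $a$-th coordinate vector. By (3) and (9), the event implies $\sum_aS(b,e_a)\ge g/(2\eta)$.

Fix all coordinates except $b_a$. Then $S(b,e_a)$ is a sum of functions $|\operatorname{Im}z|/|b_a-z|^2$, each with integral $\pi$. Their number is $\operatorname{rank}\mathcal Q(e_a)\le2n\operatorname{rank}Q_a$. Hence $E\,S(b,e_a)\le2\pi\rho n\operatorname{rank}Q_a$, and Markov's inequality finishes the proof. ■

## 4 Algorithm for dispersing the eigenvalues

In this section the norm is Euclidean. Arithmetic and eigenvalue decompositions (EVD) are assumed exact.

Write a line in $\mathbb R^m$ as $p+\mathbb Re$, with $|e|=1$ and $p\perp e$. Its *test points* are

$$p+\sqrt{1+|p|^2}\,\tan\theta_j\;e,\qquad\theta_j=-\frac\pi2+\frac{(j-\frac12)\pi}{7K},\quad j=1,\dots,7K .$$

The algorithm is as follows.

1. Start from $b=0$.
2. Put $\mathcal P=\eta(\mathcal H(b)^2+\eta^2I)^{-1}$. Form the real symmetric $m\times m$ matrix $\Gamma$ with entries $\operatorname{tr}\big(\mathcal P\mathcal Q(e_a)\mathcal P\mathcal Q(e_{a'})\big)$. Let $e$ be a unit eigenvector for its largest eigenvalue.
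3. Evaluate $F$ at the test points of $b+\mathbb Re$ and, if $b\ne0$, of $\mathbb Rb$.
4. If the largest value exceeds $2F(b)$, move $b$ to that point and go to 2. Otherwise stop.

For the commutators (8), $\Delta(b)=\prod_{k,l}\big((\lambda_k-\lambda_l)^2+\eta^2\big)$. The operator $\mathcal P$ is diagonal in the basis $u_ku_l^*$ formed from the eigenvectors of $H(b)$. So one iteration needs $O(n^2)$ EVDs of order $n$, one of order $m$, and polynomially many other operations.

**Theorem 6** *(a) The algorithm stops after at most $N\log_2(1+\sigma^2/\eta^2)$ moves.*

*(b) Its output satisfies $|b|\le1$ and (7), with $90N$ in place of $\kappa(N)$.*

*(c) For the commutators (8), every $\eta$-resonant pair for $H(b)$ has $|R(u,v)|\le180n^2\eta$. In particular, if $\gamma>0$ and $\eta=\gamma/(200n^2)$, then $\varphi(H(b))>\eta$.*

**Proof.** (a) By (5) and the Cauchy–Schwarz inequality, $F\le(1+\sigma^2/\eta^2)^NF(0)$ everywhere. Each move at least doubles $F$.

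(b) In the variable $\theta$, the restriction of $F$ to a line is a nonnegative trigonometric polynomial of degree at most $2K$. By Bernstein's inequality [4], its derivative is at most $2K$ times its maximum. Every $\theta\in[-\frac\pi2,\frac\pi2]$ is within $\pi/(14K)$ of some $\theta_j$. So some test point carries at least half of the maximum.

Therefore, at termination, $F\le4F(b)$ on both lines. Lemma 2(a) gives $|b|\le1$. Lemma 2(b), with $\beta=4$ and $y=1/(2K)$, gives $S(b,e)\le10K$.

Let $M=\mathcal H(b)+i\eta I$ and $Z(e')=\eta M^{-*}\mathcal Q(e')M^{-1}$. Then $\|Z(e')\|_F^2=e'^T\Gamma e'$. For every unit vector $e'$, the choice of $e$ and (2) give

$$\|Z(e')\|_{op}\le\|Z(e')\|_F\le\|Z(e)\|_F\le\|Z(e)\|_{tr}\le90N .$$

This implies (7), in the same way as (2) implies (3).

(c) Argue as in Theorem 4(a) and (b). ■

**Remark 2** The step in [8, Theorem 5] uses $R(u,v)$ for one computed pair of eigenvectors. This vector vanishes if $u,v$ are the normalized sum and difference of two columns of the mixing matrix. The matrix $\Gamma$ does not depend on the choice of eigenvectors.

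## 5 Diagonal perturbations

Now the perturbation is a real diagonal matrix $D$ with $\|D\|_{op}\le1$. For $H_0=0$ the best gap is $2/(n-1)$, and one might expect the order $1/n$ for every $H_0$. We show that the correct exponent for complex Hermitian matrices is 2.

The lower bound, without a logarithm, comes from a matrix version of the quadratic maximization in Bang's lemma [3], [2].

**Theorem 7** *For every Hermitian $H_0$ of order $n$, a deterministic algorithm using at most $n^4$ exact EVDs finds a real diagonal $D$ with $\|D\|_{op}\le1$ and $\varphi(H_0+D)\ge1/(3n^2)$.*

**Proof.** Let $\mathcal O$ be the set of complex Hermitian matrices with eigenvalues $\nu_k=\frac{n+1}2-k$, $k=1,\dots,n$. For $X\in\mathcal O$ let $\operatorname{diag}X$ be the vector of its diagonal entries, and define

$$\Psi(X)=\operatorname{tr}(H_0X)+\frac{|\operatorname{diag}X|^2}{n-1},\qquad D(X)=\frac2{n-1}\operatorname{Diag}(\operatorname{diag}X).$$

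Then $\|D(X)\|_{op}\le1$. With $H=H_0+D(X)$ we have

$$\Psi(X')-\Psi(X)=\operatorname{tr}H(X'-X)+\frac{|\operatorname{diag}(X'-X)|^2}{n-1}. \tag{10}$$

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $H$, in decreasing order of the eigenvalues. The matrix $Y=\sum_k\nu_ku_ku_k^*$ maximizes $\operatorname{tr}(HY)$ on $\mathcal O$.

Suppose that $\delta=\lambda_k-\lambda_{k+1}<1/(3n^2)$, and write $u=u_k$, $v=u_{k+1}$. Let $x$ be uniformly distributed over the six vectors $u$, $v$ and $(u+\omega v)/\sqrt2$ with $\omega^4=1$. Put $X'=Y-uu^*+xx^*$. Since $\nu_k-\nu_{k+1}=1$, we have $X'\in\mathcal O$.

The mean of the first term in (10) is at least $-\delta/2$. The variance of $|x_a|^2$ is $\frac1{12}(|u_a|^2+|v_a|^2)^2$, and these variances sum to at least $1/(3n)$. So the mean of the second term is at least $1/(3n^2)$. Hence one of the six matrices $X'$ increases $\Psi$ by at least $1/(6n^2)$. Replace $X$ by it and repeat.

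Start from a maximizer of $\operatorname{tr}(H_0X)$ on $\mathcal O$. The total increase is then at most $\sum_k\nu_k^2/(n-1)=n(n+1)/12$. So at most $n^3(n+1)/2+2\le n^4$ EVDs are performed. ■

For the upper bound we use matrices whose spectrum depends on $D$ essentially through a few power sums. They come from the same triangular model as Lemma 1. Let $q$ be odd, and let $G(\tau)$ be the $q\times q$ matrix with entries $2\tau+2i\operatorname{sign}(a-a')$. It is Hermitian for real $\tau$. For $d\in[-1,1]^q$ put

$$\Theta_d(x)=\sum_{a=1}^q\arctan\frac{x-d_a}2 .$$

**Lemma 8** *(a) For $|\phi|<\pi/2$, a real number $x$ is an eigenvalue of $G(\tan\phi)+\operatorname{Diag}d$ if and only if $\Theta_d(x)\in\phi+\pi\mathbb Z$.*

*(b) For $q\ge3$, the cube $[-1,1]^q$ can be divided into at most $\exp(C\log^2q)$ classes such that $|\Theta_d-\Theta_{\tilde d}|\le3/q$ on $\mathbb R$ whenever $d,\tilde d$ are in the same class.*

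**Proof.** (a) The determinant of $xI-\operatorname{Diag}d-G(\tau)$ is affine in $\tau$, because $\tau$ multiplies a matrix of rank one. At $\tau=-i$ and $\tau=i$ the matrix is triangular. Its determinant there equals $p(x)=\prod_a(x-d_a+2i)$ and $\overline{p(x)}$, respectively. For real $\tau$ it therefore equals $\operatorname{Re}\big((1+i\tau)p(x)\big)$. Now use $\arg p(x)=q\pi/2-\Theta_d(x)$ and the fact that $q$ is odd.

(b) Let $\pi_k(d)=\sum_ad_a^k\in[-q,q]$. Expanding the logarithm, we get

$$\Theta_d(x)=\Theta_0(x)+\sum_{k\ge1}\frac{\pi_k(d)}k\operatorname{Im}\,(x+2i)^{-k}.$$

Put $k_0=\lceil2\log_2q\rceil$. Classify $d$ by the integers $\lfloor q\pi_k(d)\rfloor$ with $k\le k_0$. There are at most $(2q^2+1)^{k_0}$ classes. Within one class the difference is at most $1/q+2q\,2^{-k_0}\le3/q$. ■

**Theorem 9** *For every sufficiently large $n$ there is a complex Hermitian matrix $H_0$ of order $n$ such that*

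$$\varphi(H_0+D)\le C\,\frac{\log^4n}{n^2}$$

*for every real diagonal $D$ with $\|D\|_{op}\le1$.*

**Proof.** Let $q$ be large and odd. Uniformly in $d$,

$$cq\le\Theta_d'\le q/2\ \text{ on }[-2,6],\qquad cq\le-\Theta_d''\le Cq\ \text{ on }[2,5]. \tag{11}$$

For $s\in[3,4]$ and $|\phi|<\pi/2$ put

$$B(s,\phi)=G(0)\oplus\big(G(\tan\phi)-sI\big).$$

Say that $(s,\phi)$ *hits* $(d,d')$ *within $\alpha$* if there is an $x\in[-1,1]$ for which both $\Theta_d(x)$ and $\Theta_{d'}(x+s)-\phi$ are within $\alpha$ of $\pi\mathbb Z$. By Lemma 8(a) and (11), a hit within $4/q$ gives each block an eigenvalue within $C/q^2$ of $x$. Hence it implies

$$\varphi\big(B(s,\phi)+\operatorname{Diag}(d,d')\big)\le C/q^2. \tag{12}$$

*Step 1.* Fix $(d,d')$, and let $s,\phi$ be independent and uniform. We show that a hit within $1/q$ has probability at least an absolute constant $c_0>0$.

Let $x_1<\dots<x_r$ be the points of $[-1,1]$ where $\Theta_d\in\pi\mathbb Z$. By (11), $cq\le r\le q$ and $x_{j+1}-x_j\ge2\pi/q$. Let $E_j$ be the event that $\Theta_{d'}(x_j+s)-\phi$ is within $1/q$ of $\pi\mathbb Z$. Conditionally on $s$, its probability is $2/(\pi q)$.

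For $j<l$, the event $E_j\cap E_l$ requires that

$$h(s)=\Theta_{d'}(x_l+s)-\Theta_{d'}(x_j+s)$$

is within $2/q$ of $\pi\mathbb Z$. By (11), $cL\le-h'\le CL$ on $[3,4]$, where $L=q(x_l-x_j)\ge2\pi$. So such $s$ fill at most $CL$ intervals, each of length at most $C/(qL)$. Therefore $E_j\cap E_l$ has probability at most $C/q^2$.

The number of events $E_j$ which occur thus has mean at least $c$ and second moment at most $C$. The Cauchy–Schwarz inequality proves the claim.

*Step 2.* Choose one representative in each class of Lemma 8(b), and take $J$ independent pairs $(s_j,\phi_j)$. The probability that some pair of representatives is hit within $1/q$ by none of them is at most $\exp(2C\log^2q)(1-c_0)^J$. This is less than 1 for $J=\lceil C_1\log^2q\rceil$, with a suitable absolute constant $C_1$.

Fix a choice for which all pairs of representatives are hit, and put $B_j=B(s_j,\phi_j)$. Then *every* $(d,d')$ is hit within $4/q$. So (12) holds for at least one $B_j$.

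*Step 3.* We force all the $B_j$ to receive the same perturbation. Let $f_1,\dots,f_J$ be the Fourier basis of $\mathbb C^J$, whose entries have modulus $J^{-1/2}$. On $\mathbb C^{2q}\otimes\mathbb C^J$ define

$$H_0=\sum_{j=1}^J(B_j+jTI)\otimes f_jf_j^* .$$

Let $D$ be diagonal, with entries $D_{(a,l)}\in[-1,1]$. Its compression to $\mathbb C^{2q}\otimes f_j$ is diagonal with entries $J^{-1}\sum_lD_{(a,l)}\in[-1,1]$, and these do not depend on $j$. By Step 2 and (P), for large $T$ we have $\varphi(H_0+D)\le C/q^2$ for all such $D$.

Finally, take the largest odd $q$ with $2qJ\le n$, so that $q\ge cn/\log^2n$. Add a zero block to reach order $n$. This cannot increase the gap. ■

**Remark 3** The matrix in Theorem 9 is not real, and its norm is large compared with that of $D$. After scaling, the theorem says that no guarantee better than $C\delta\log^4n/n^2$ can hold for all $\|H_0\|_{op}\le1$ and all perturbation sizes $\delta>0$. For real symmetric matrices the optimal exponent lies between 1 and 2, and we do not know its value.

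## 6 Blind source separation by one eigenvalue decomposition

Let $\mathbf z(t)=\mathbf A\mathbf s(t)$, with real zero-mean sources and an orthogonal matrix $\mathbf A$. Assume that the sources form mutually independent groups. Dependence inside a group is allowed. Let $\mathcal A_g$ be the span of the columns of $\mathbf A$ which belong to group $g$.

Take for $Q_a$ symmetrized delayed covariance matrices, or the delayed cumulant matrices of [8]. Mixed cumulants of different groups vanish, so each $Q_a$ leaves each $\mathcal A_g$ invariant. The $Q_a$ need not commute. Assume that, for a known $\gamma_0>0$,

$$|R(u,v)|\ge\gamma_0\quad\text{for all unit }u\in\mathcal A_g,\ v\in\mathcal A_h,\ g\ne h. \tag{13}$$

For independent sources and the matrices $\mathbf C^{2,2}_{\mathbf z,\mathbf z_p}$ of [8], the best $\gamma_0$ is the smallest Euclidean distance between the cumulant functions of two sources on the chosen delays. So (13) is a quantitative form of the condition (DCF) of that paper.

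**Theorem 10** *Assume (13). Let $\hat Q_a$ be real symmetric estimates with $\|\hat Q(b)-Q(b)\|_{op}\le\varepsilon|b|$ for all $b$. Let $b$ be the output of the algorithm of Section 4 for the commutators of the $\hat Q_a$, with $H_0=0$ and $\eta=\gamma_0/(400n^2)$. Then any orthonormal eigenbasis of $\hat Q(b)$ can be divided into sets of $\dim\mathcal A_g$ vectors such that every vector $\hat u$ of the $g$-th set satisfies*

$$\operatorname{dist}(\hat u,\mathcal A_g)\le1600\,n^2\varepsilon/\gamma_0 .$$

**Proof.** The bound equals $4\varepsilon/\eta$, so we may assume $\varepsilon\le\eta/4$. Choose an eigenbasis of $Q(b)$ inside the subspaces $\mathcal A_g$.

Let $u,v$ be vectors of this basis from different groups, with eigenvalues $\lambda,\mu$. The vector $\hat R(u,v)$ formed from the estimates has length at least $\gamma_0-2\varepsilon>180n^2\eta$. By Theorem 6(c), $u,v$ are not $\eta$-resonant for $\hat Q(b)$. Hence $|\lambda-\mu|+2\varepsilon>\eta$, and so $|\lambda-\mu|>\eta/2$.

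Assign the $k$-th eigenvector $\hat u$ of $\hat Q(b)$, with eigenvalue $\hat\lambda$, to the group $g$ of the $k$-th eigenvalue of $Q(b)$. By Weyl's inequality, the eigenvalues of the other groups are at distance at least $\eta/4$ from $\hat\lambda$. Since $|(Q(b)-\hat\lambda I)\hat u|\le\varepsilon$, the component of $\hat u$ orthogonal to $\mathcal A_g$ is at most $4\varepsilon/\eta$. ■

For independent sources this estimates $\mathbf A$ up to permutation and signs. For larger groups the theorem does not say how to identify the sets.

The last theorem shows that, up to a logarithmic factor, no choice of $b$ guarantees a larger gap, even for commuting matrices.

**Theorem 11** *For every sufficiently large $n$ there are real diagonal matrices $Q_1,\dots,Q_m$, with $m=O(\log n)$, which satisfy (13) for the coordinate axes and some $\gamma_0>0$, and such that*

$$\max_{|b|\le1}\varphi(Q(b))\le C\gamma_0\,\frac{\log^{3/2}n}{n^2}.$$

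**Proof.** Let $m=\lceil40\log n\rceil$. Take independent standard Gaussian vectors $\xi_1,\dots,\xi_n\in\mathbb R^m$, and put $Q(b)=\operatorname{Diag}(b^T\xi_j)$. By the chi-square tail bounds, with probability tending to 1 all distances $|\xi_j-\xi_l|$ lie in $[\sqrt m,2\sqrt m]$. Then (13) holds with $\gamma_0=\sqrt m$.

Fix a unit vector $b$, and let $\delta=C_2\log^2n/n^2$. Except with probability $\exp(-cn)$, at least $n/4$ of the first $\lfloor n/2\rfloor$ numbers $b^T\xi_j$ lie in $[-1,1]$. Suppose that they are $\delta$-separated. Then each remaining number falls within $\delta$ of one of them with probability at least $cn\delta$, independently of the others. So $\varphi(Q(b))>\delta$ has probability at most $\exp(-cn)+\exp(-cn^2\delta)$.

The unit sphere has a $\delta/\sqrt m$-net with at most $\exp(C\log^2n)$ points, where $C$ does not depend on $C_2\ge1$. For large $C_2$, with probability tending to 1, the gap is at most $\delta$ on the whole net. It is then at most $3\delta$ on the sphere, and by homogeneity on the ball. ■
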